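\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\LF}{L_{\mathcal{F}}}
\newcommand{\PF}{P_{\mathcal{F}}}

\title{A Simple Proof of the Generalization Bound\\ for Graph Neural Networks Trained by SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) for node classification are trained and tested on two parts of one graph. Tang and Liu (2023) bounded the resulting generalization gap, with high probability, for stochastic gradient descent (SGD). Their proof combines transductive Rademacher complexity, Dudley's chaining and an imported bound on the SGD trajectory. We give a short proof that uses none of these. One potential function confines SGD to a ball, and one integration along line segments bounds the gap on that ball. The only concentration result we quote is Hoeffding's inequality. The proof has explicit constants and gives a stronger statement: the best of the three original rates holds for every H\"older exponent.
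\end{abstract}

\section{Introduction}

In node classification, a GNN \cite{kipf} sees a whole graph and the labels of $m$ randomly chosen nodes, and it predicts the labels of the other $u$ nodes. Training and test nodes are therefore dependent, and the appropriate theory is that of transductive learning \cite{yaniv}.

The main theorem of Tang and Liu \cite[Theorem 4.3]{tang} brings the optimizer into this theory. Consider a network $\mathcal F$ with an $\alpha$-H\"older smooth activation and an $\LF$-Lipschitz loss. The theorem says that after $T$ steps of SGD, with probability at least $1-\delta$, the test error exceeds the training error by at most
\begin{equation}\label{eq:old}
\mathcal O\Big(\LF\frac{(m+u)^{3/2}}{mu}\,\psi_\alpha(T)\log\frac1\delta\Big),
\qquad
\psi_\alpha(T)=
\begin{cases}
T^{1/2-\alpha}\log^{1/2}T, & 0<\alpha<\frac12,\\
\log T, & \alpha=\frac12,\\
\log^{1/2}T, & \frac12<\alpha\le1.
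\end{cases}
\end{equation}
Its proof has three substantial components. First, a theorem of \cite{yaniv}, which rests on symmetrization and concentration for random permutations, reduces the gap to a transductive Rademacher complexity. Second, that complexity is compared with the usual one and bounded by chaining, with Massart's lemma and covering numbers. Third, the distance traveled by SGD is taken from \cite{li}, where it is derived by martingale concentration after a separate high probability analysis of the gradient norms.

We replace these components by two direct computations. The first follows the quantity
\[
\text{training error}\;+\;\frac{(\text{distance from initialization})^2}{2\,(1+\text{sum of learning rates so far})}
\]
through one SGD step. Completing a square shows that it has a bounded exponential moment, so SGD stays within distance $\mathcal O(\sqrt{\log T})$ of its starting point. The second bounds the gap at every point of that ball by a single integral of its gradient, to which Markov's inequality applies. There is no symmetrization, covering, chaining or case distinction on $\alpha$. We obtain \eqref{eq:old} with $\log^{1/2}T$ for all $\alpha\in(0,1]$, and with the smaller sample factor $\min(m,u)^{-1/2}$. A short supplement proves the companion bound on gradients \cite[Theorem 4.5]{tang} with the same improvements.

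\section{Related Work}

\subsection{Generalization Analysis in Transductive Learning}

Transductive bounds for GNNs have been derived from Rademacher complexity \cite{oono,esser} and from the stability of full-batch gradient descent \cite{cong}. Work after \cite{tang} uses mutual information \cite{tang2}, optimal transport \cite{park} and localized complexities \cite{yang}. These results are expressed in other quantities than \eqref{eq:old}, and we know of no proof of \eqref{eq:old} besides the original. The closest work is thus \cite{tang}. We keep its overall plan, which is to localize the iterates and then prove uniform convergence on a ball. That plan appears in \cite{lei,li} and remains in use \cite{tong}.

\subsection{Origins of the Techniques}

\textbf{Trajectory of SGD.} The authors of \cite{liu}, building on \cite{harvey}, bound moment generating functions along SGD directly and absorb the variance into negative drift terms. They put decreasing weights on a squared distance in the convex case, and use the objective in the nonconvex case. We apply their method to the sum of the two, which is the Moreau--Yosida functional from the theory of gradient flows \cite{ags}.

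\textbf{Uniform convergence.} Averaging a gradient along segments is the classical proof of Morrey's inequality \cite[Chapter 7]{gt}. Bounding a random field through one integral goes back to Garsia, Rodemich and Rumsey \cite{grr}, and our supplement on gradients is a version of their argument. Sobolev inequalities serve the same purpose in asymptotic statistics \cite{yoshida}. Comparing a convex body with a shrunken copy of itself is a device familiar from \cite{blum}, and linearizing a squared norm by a Gaussian vector is standard \cite{hsu}. Our contribution is to combine these ideas into a short proof of \eqref{eq:old}.

\section{Preliminaries}

\subsection{Notations}\label{sec:not}

Fix a graph with $n=m+u$ nodes, where $m,u\ge1$. Node $i$ carries $z_i=(\mathbf x_i,y_i)$, the matrix $\mathbf X$ has rows $\mathbf x_i$, and $\tilde{\mathbf A}$ is the normalized adjacency matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest absolute row sum.

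A GNN $\mathcal F$ has parameter matrices $\mathbf W_h$, collected in a vector $\w\in\R^d$. Learnable scalars count as $1\times1$ matrices. It computes logits from $\mathbf X$ by finitely many operations of the following kinds: left multiplication by a fixed graph filter $g(\tilde{\mathbf A})$, right multiplication by a parameter matrix, multiplication by a learnable scalar, a fixed linear combination, and entrywise application of an activation $\sigma$. The cross-entropy loss at node $i$ is $\ell(\w;z_i)\ge0$. It depends on the whole graph, but not on which labels are revealed.

The training set $I$ is a uniformly random $m$-subset of $[n]$. Put
\[
R_m(\w)=\frac1m\sum_{i\in I}\ell(\w;z_i),\qquad
R_u(\w)=\frac1u\sum_{i\notin I}\ell(\w;z_i),\qquad
\Delta=R_u-R_m .
\]
Starting from a fixed $\w_1$, SGD draws $j_1,j_2,\dots$ independently and uniformly from $I$ and sets
\[
\w_{t+1}=\w_t-\eta_t\nabla\ell(\w_t;z_{j_t}),\qquad t=1,\dots,T.
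\]
Probabilities refer to both $I$ and the $j_t$. Let $b_\ell,b_g>0$ be upper bounds on $\ell(\w_1;z_i)$ and $\|\nabla\ell(\w_1;z_i)\|$ for all $i$. As in \cite{tang}, training takes place in a closed ball $\cW=B(\w_1;r)$ with $r\ge1$ (see also Remark~\ref{rem:stop}).

\subsection{Assumptions}

\begin{assumption}\label{as:net}
We have $\|\mathbf x_i\|\le c_X$ for all $i$, and $\|\mathbf W_h\|\le c_W$ for all $h$ and all $\w\in\cW$. For some $\alpha\in(0,1]$ and $P>0$, the activation obeys $\|\sigma'(\mathbf a)-\sigma'(\mathbf b)\|\le P\|\mathbf a-\mathbf b\|^\alpha$ for all vectors $\mathbf a,\mathbf b$.
\end{assumption}

\begin{assumption}\label{as:step}
For some $G\ge1$, we have $\sqrt{\eta_t}\,\|\nabla\ell(\w_t;z_i)\|\le G$ for all $t$ and $i$.
\end{assumption}

\begin{assumption}\label{as:noise}
For some $\nu\ge0$, we have $\E_{j_t}\|\nabla\ell(\w_t;z_{j_t})\|\le\|\nabla R_m(\w_t)\|+\nu$ for all $t$.
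\end{assumption}

\begin{remark}
Assumption~\ref{as:net} collects Assumptions 3.1, 3.2 and 3.4 of \cite{tang}. Assumption~\ref{as:step} is their Assumption 3.6, with $G$ raised to $1$ if necessary. Their Assumption 3.8 is printed as $\E_{j_t}\|\nabla\ell\|\le\sigma_0^2$ but described as a variance bound, which in \cite{li} reads $\E_{j_t}\|\nabla\ell-\nabla R_m\|^2\le\sigma_0^2$. Either reading implies Assumption~\ref{as:noise}, with $\nu=\sigma_0^2$ or $\nu=\sigma_0$ respectively.
\end{remark}

\section{Theoretical Results}

Section~\ref{sec:gen} states the bounds, and Section~\ref{sec:case} relates them to specific networks. All proofs are in the Appendix.

\subsection{General Results of Transductive SGD}\label{sec:gen}

The network enters through the following regularity property, which is Proposition 4.1 of \cite{tang}. We prove it for all the architectures above at once.

\begin{proposition}\label{prop:reg}
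Under Assumption~\ref{as:net} there are $\LF,\PF>0$ such that, for all $i$ and all $\w,\w'\in\cW$,
\begin{equation}\label{eq:reg}
\|\nabla\ell(\w;z_i)\|\le\LF,\qquad
\|\nabla\ell(\w;z_i)-\nabla\ell(\w';z_i)\|\le\PF\max\{\|\w-\w'\|^\alpha,\|\w-\w'\|\}.
\end{equation}
They depend only on the architecture, the activation, $c_X$, $c_W$ and the norms $\|g(\tilde{\mathbf A})\|_\infty$ of the filters.
\end{proposition}

The first inequality is equivalent to the loss being $\LF$-Lipschitz on $\cW$. From now on, $\LF$ and $\PF$ are any constants satisfying \eqref{eq:reg}. For $T\ge1$ and $\delta\in(0,1)$, put
\begin{gather*}
K=(\PF+1)G,\qquad M=b_\ell+\frac{K(K+2\nu)}{\alpha},\qquad
\varepsilon=\frac{4}{\sqrt{\min(m,u)}},\qquad \tau=\log\frac3\delta,\\
\rho=\sqrt{2\big(1+\log(T+1)\big)\big(M+2G^2\tau\big)}.
\end{gather*}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:net}--\ref{as:noise} hold, and let $\eta_t=1/(t+t_0)$ with $t_0\ge1$. With probability at least $1-\delta$,
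\[
|R_u(\w_{T+1})-R_m(\w_{T+1})|\le\varepsilon\,(b_\ell+3\LF\rho)\sqrt{2d+\tau}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{th:main} contains all three cases of \eqref{eq:old}. For $T\ge2$ and $\delta\le1/2$, its right side is at most
\[
C\sqrt{\frac{d}{\min(m,u)}}\,\big(b_\ell+\LF\log^{1/2}T\big)\log\frac1\delta,
\]
where $C$ depends only on $\alpha,G,\nu,\PF,b_\ell$. In particular, no factor of the radius $r$ is hidden in $C$. The factor $\sqrt d$ and the additive term in $b_\ell$ also arise in \cite[Appendix B.1.1]{tang}, where they are absorbed into the $\mathcal O$ of \eqref{eq:old}. It remains to note that $\log^{1/2}T=\mathcal O(\psi_\alpha(T))$ for every $\alpha$, and that $mu\le n\min(m,u)$ gives
\[
\frac{1}{\sqrt{\min(m,u)}}\le\frac{\sqrt n}{\min(m,u)}\le\frac{(m+u)^{3/2}}{mu}.
\]
The additional requirement $t_0\ge(2P)^{1/\alpha}$ of \cite{tang} is not needed.
\end{remark}

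The same method bounds the gap between gradients.

\begin{theorem}\label{th:grad}
Under the hypotheses of Theorem~\ref{th:main}, with probability at least $1-\delta$,
\[
\|\nabla R_u(\w_{T+1})-\nabla R_m(\w_{T+1})\|\le\varepsilon\,(b_g+16\PF\rho)\sqrt{2d/\alpha+\tau}.
\]
\end{theorem}

\begin{remark}
By the same comparison, this implies \cite[Theorem 4.5]{tang}, whose original proof uses transductive Rademacher chaos. Theorem~\ref{th:grad} plays no part in the proof of Theorem~\ref{th:main}.
\end{remark}

\subsection{Case Study of Popular GNNs}\label{sec:case}

The five models studied in \cite{tang} are GCN, GCNII, SGC, APPNP and GPR-GNN. Each is built from the operations of Section~\ref{sec:not}, so both theorems apply to them at any depth. Since any valid Lipschitz constant may be used, model-specific estimates carry over unchanged. For example, the two-layer GCN has logits $\tilde{\mathbf A}\sigma(\tilde{\mathbf A}\mathbf X\mathbf W_1)\mathbf W_2$. If $\sigma(0)=0$ and $|\sigma'|\le1$, each row is $c_Xc_W\|\tilde{\mathbf A}\|_\infty^2$-Lipschitz in each of the two matrices. Cross-entropy is $\sqrt2$-Lipschitz in the logits, so Theorem~\ref{th:main} holds with the value $\LF=2c_Xc_W\|\tilde{\mathbf A}\|_\infty^2$ found in \cite{tang}.

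\section{Discussion and Conclusion}

The generalization bound for transductive SGD follows from Hoeffding's inequality and calculus. The proof also shows that the change of behavior at $\alpha=1/2$ in \eqref{eq:old} comes from the earlier analysis. The exponent matters only through the series $\sum_t\eta_t^{1+\alpha/2}$ and $\sum_t\eta_t^{1+\alpha}$, which converge for every $\alpha>0$.

Some limitations of the original result remain. (1) The bound grows like $\sqrt d$. (2) It covers only plain SGD. (3) We give no matching lower bound in $T$.

\appendix

\section{Lemmas}

The first lemma is the only result we quote. Its case $k=1$ is Hoeffding's lemma. The general case follows from his comparison of sampling with and without replacement \cite[Theorem 4]{hoeffding}. Both are restated in \cite[Lemmas 1.1 and 1.3]{bardenet}.

\begin{lemma}[Hoeffding]\label{lem:hoef}
Let $a_1,\dots,a_N\in[-c,c]$ have mean $\bar a$, and let $J$ be a uniformly random $k$-subset of $[N]$. Then $\E\exp\big(\sum_{i\in J}(a_i-\bar a)\big)\le e^{kc^2/2}$.
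\end{lemma}

\begin{lemma}\label{lem:split}
Let $a_1,\dots,a_n\in\R^p$ be fixed vectors of norm at most $c$, where $c>0$, and let $\Gamma=\frac1u\sum_{i\notin I}a_i-\frac1m\sum_{i\in I}a_i$. Then $\E_I\exp\big(\|\Gamma\|^2/(c\varepsilon)^2\big)\le e^{p}$.
\end{lemma}

\begin{proof}
Scale so that $c=1$. Let $k=\min(m,u)$, and let $J$ be $I$ if $m\le u$ and its complement otherwise. Then $\Gamma=\pm(\frac1m+\frac1u)\sum_{i\in J}(a_i-\bar a)$. For $\xi\in\R^p$, the numbers $\frac{\sqrt2}{\varepsilon}(\frac1m+\frac1u)\langle\xi,a_i\rangle$ have absolute value at most $\|\xi\|/\sqrt{2k}$. Take $\xi$ to be an independent standard Gaussian vector. By Lemma~\ref{lem:hoef},
\[
\E_I\,e^{\|\Gamma\|^2/\varepsilon^2}
=\E_\xi\E_I\,e^{\sqrt2\langle\xi,\Gamma\rangle/\varepsilon}
\le\E_\xi\,e^{\|\xi\|^2/4}=2^{p/2}\le e^p.\qedhere
\]
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{th:main}}

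\textbf{Part A: $\|\w_{T+1}-\w_1\|\le\rho$ with probability at least $1-\delta/3$.} Fix $I$, and define
\[
s_t=1+\sum_{k<t}\eta_k,\qquad
\Phi_t=R_m(\w_t)+\frac{\|\w_t-\w_1\|^2}{2s_t}.
\]
Consider step $t$, conditionally on $j_1,\dots,j_{t-1}$, and abbreviate
\[
\eta=\eta_t,\quad \kappa=K\eta^{\alpha/2},\quad
g=\nabla\ell(\w_t;z_{j_t}),\quad f=\E_{j_t}g=\nabla R_m(\w_t),\quad
v=\frac{\w_t-\w_1}{s_{t+1}}.
\]
Only $g$ is random. By Assumption~\ref{as:step}, the step has length $\eta\|g\|\le G\sqrt\eta$. Since $\eta\le1\le G$, both this length and its $\alpha$-th power are at most $G\eta^{\alpha/2}$. The mean value theorem and \eqref{eq:reg} therefore give
\[
R_m(\w_{t+1})-R_m(\w_t)\le-\eta\langle f,g\rangle+\PF G\eta^{\alpha/2}\cdot\eta\|g\|.
\]
Expanding the square shows that the second term of $\Phi_t$ changes by
\[
-\eta\langle v,g\rangle+\frac{\eta^2\|g\|^2}{2s_{t+1}}-\frac{\eta s_{t+1}}{2s_t}\|v\|^2
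\le-\eta\langle v,g\rangle+G\eta^{\alpha/2}\cdot\eta\|g\|-\frac\eta2\|v\|^2 .
\]
Adding the two estimates,
\[
\Phi_{t+1}-\Phi_t\le Y-\frac\eta2\|v\|^2,\qquad\text{where}\quad
Y=\eta\big(\kappa\|g\|-\langle f+v,g\rangle\big).
\]
Assumption~\ref{as:step} gives $Y^2\le2G^2\eta(\kappa^2+\|f+v\|^2)$. Put $\lambda=1/(2G^2)$, apply Lemma~\ref{lem:hoef} with $k=1$ to $\lambda Y$, and bound $\E_{j_t}Y$ by Assumption~\ref{as:noise}:
\begin{align}
\frac1\lambda\log\E_{j_t}e^{\lambda(\Phi_{t+1}-\Phi_t)}
&\le\eta\Big[\kappa(\|f\|+\nu)-\langle f+v,f\rangle+\tfrac12\kappa^2+\tfrac12\|f+v\|^2-\tfrac12\|v\|^2\Big]\notag\\
&=\eta\Big[\kappa\nu+\kappa^2-\tfrac12(\|f\|-\kappa)^2\Big]\notag\\
&\le K\nu\,\eta_t^{1+\alpha/2}+K^2\eta_t^{1+\alpha}.\label{eq:drift}
\end{align}
For $\beta>0$ we have $\sum_t\eta_t^{1+\beta}\le\int_1^\infty x^{-1-\beta}\,\mathrm dx=1/\beta$. Since $\Phi_1\le b_\ell$, iterating \eqref{eq:drift} yields $\E e^{\lambda\Phi_{T+1}}\le e^{\lambda M}$. By Markov's inequality, $\Phi_{T+1}\le M+2G^2\tau$ except with probability at most $e^{-\tau}=\delta/3$. In that case $R_m\ge0$ and $s_{T+1}\le1+\log(T+1)$ give
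\[
\|\w_{T+1}-\w_1\|^2\le2s_{T+1}\Phi_{T+1}\le\rho^2 .
\]

\medskip\noindent
\textbf{Part B: the gap is small on the whole ball.} Let $B=B(\w_1;\min\{\rho,r\})$, which does not depend on $I$. Let $U$ be an independent uniform point of $B$, and put
\[
V(\w)=\frac{\|\nabla\Delta(\w)\|}{\varepsilon\LF},\qquad Z=\E_U\,e^{V(U)^2}.
\]
Lemma~\ref{lem:split}, applied at each fixed $\w$ to the vectors $\nabla\ell(\w;z_i)$, gives $\E_IZ\le e^d$. The lemma also applies, with $p=1$, to the numbers $\ell(\w_1;z_i)$. By two uses of Markov's inequality, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:good}
\log Z\le d+\tau\qquad\text{and}\qquad|\Delta(\w_1)|\le\varepsilon b_\ell\sqrt{1+\tau}.
\end{equation}

Fix any $I$ satisfying \eqref{eq:good} and any $\w\in B$. For $\theta\in(0,1]$, the point $U_\theta=\w+\theta(U-\w)$ is uniform on a subset of $B$ of relative volume $\theta^d$. Hence $\E_Ue^{V(U_\theta)^2}\le\theta^{-d}Z$, and Jensen's inequality gives
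\begin{equation}\label{eq:shrink}
\E_UV(U_\theta)^2\le\log Z+d\log(1/\theta).
\end{equation}
Now integrate $\nabla\Delta$ along the segment from $\w$ to $U$, whose length is at most $\rho+\|\w-\w_1\|$. By Cauchy--Schwarz, \eqref{eq:good}, \eqref{eq:shrink} and $\int_0^1\log(1/\theta)\,\mathrm d\theta=1$,
\begin{align*}
|\Delta(\w)-\E_U\Delta(U)|
&\le\varepsilon\LF\big(\rho+\|\w-\w_1\|\big)\int_0^1\E_UV(U_\theta)\,\mathrm d\theta\\
&\le\varepsilon\LF\big(\rho+\|\w-\w_1\|\big)\sqrt{2d+\tau}.
\end{align*}
Use this at $\w$ and at $\w_1$, and add the bound on $|\Delta(\w_1)|$ from \eqref{eq:good}. We get
\[
\sup_{\w\in B}|\Delta(\w)|\le\varepsilon\,(b_\ell+3\LF\rho)\sqrt{2d+\tau}.
\]
By Part A, $\w_{T+1}\in B$ except with probability at most $\delta/3$. A union bound completes the proof. \qed

\begin{remark}\label{rem:stop}
If $r\ge\rho+G$, one need not assume that the iterates lie in $\cW$. Stop SGD, and freeze $\Phi_t$, at the first time that $\|\w_t-\w_1\|>\rho$. Steps have length at most $G$, so the stopped path lies in $\cW$ and the final bound in \eqref{eq:drift} still holds. Stopping by time $T+1$ forces the frozen value above $M+2G^2\tau$, which has probability at most $\delta/3$.
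\end{remark}

\subsection{Proof of Theorem~\ref{th:grad}}

We repeat Part B for $\nabla\Delta$. This function need not be differentiable, so a telescoping sum takes the place of the integral. Since $\rho\ge1$, for $\w,\w'\in B$ the second bound in \eqref{eq:reg} is at most
\[
c(\w,\w')=2\rho\PF\big(\|\w-\w'\|/(2\rho)\big)^\alpha .
\]
Let $U,U'$ be independent uniform points of $B$, and put
\[
V(\w,\w')=\frac{\|\nabla\Delta(\w)-\nabla\Delta(\w')\|}{\varepsilon\,c(\w,\w')},\qquad
Z=\E_{U,U'}\,e^{V(U,U')^2},
\]
with $V(\w,\w)=0$. By Lemma~\ref{lem:split} and Markov's inequality, with probability at least $1-2\delta/3$ we have $\log Z\le d+\tau$ and $\|\nabla\Delta(\w_1)\|\le\varepsilon b_g\sqrt{d+\tau}$.

Fix such an $I$ and any $\w\in B$. Define $U_\theta$ and $U'_\theta$ as before, and let $\theta_j=2^{-j/\alpha}$ for $j\ge0$. The volume comparison behind \eqref{eq:shrink}, now in $B\times B$, gives
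\[
\E_{U,U'}V(U_{\theta_j},U'_{\theta_{j+1}})^2
\le\log Z+d\log\frac1{\theta_j\theta_{j+1}}\le(j+1)(2d/\alpha+\tau).
\]
Both points lie in $\w+\theta_j(B-\w)$, which has diameter at most $2\rho\theta_j$. Thus $c(U_{\theta_j},U'_{\theta_{j+1}})\le2\rho\PF2^{-j}$, and
\[
\big\|\E_U\nabla\Delta(U_{\theta_j})-\E_U\nabla\Delta(U_{\theta_{j+1}})\big\|
\le2\varepsilon\rho\PF\,2^{-j}\sqrt{j+1}\,\sqrt{2d/\alpha+\tau}.
\]
These averages start at $\E_U\nabla\Delta(U)$ and converge to $\nabla\Delta(\w)$ by continuity. Since $\sum_{j\ge0}2^{-j}(j+1)=4$, summing gives
\[
\|\nabla\Delta(\w)-\E_U\nabla\Delta(U)\|\le8\varepsilon\rho\PF\sqrt{2d/\alpha+\tau}.
\]
Use this at $\w$ and at $\w_1$, add the bound on $\|\nabla\Delta(\w_1)\|$, and conclude by Part A. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}

Give node representations the norm $|\mathbf H|=\max_i\|\mathbf H_{i*}\|$, and give parameter matrices the spectral norm. Call a $C^1$ map $F$ on $\cW$ \emph{regular} if
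\[
|F|\le C,\qquad|DF|\le C,\qquad|DF(\w)-DF(\w')|\le C\max\{\|\w-\w'\|^\alpha,\|\w-\w'\|\},
\]
where derivatives carry the operator norm and $C$ depends only on the quantities listed in the proposition. A regular map is $C$-Lipschitz, because $\cW$ is convex.

The maps $\w\mapsto\mathbf X$ and $\w\mapsto\mathbf W_h$ are regular by Assumption~\ref{as:net}. Linear combinations preserve regularity. So do graph filters, since $|g(\tilde{\mathbf A})\mathbf H|\le\|g(\tilde{\mathbf A})\|_\infty|\mathbf H|$. So does multiplication by a matrix or scalar parameter, by the product rule and $|\mathbf H\mathbf W|\le|\mathbf H|\,\|\mathbf W\|$.

Finally, let $F$ be a row of a regular map, and let $\phi$ be the activation or the cross-entropy as a function of that row. In the first case $D\phi$ is $\alpha$-H\"older by Assumption~\ref{as:net}. In the second case it is $1$-Lipschitz, because the Hessian is $\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top$ for a probability vector $\mathbf p$. In both cases $\phi$ and $D\phi$ are bounded on the ball of radius $C$, and
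\begin{align*}
|D(\phi\circ F)(\w)-D(\phi\circ F)(\w')|
&\le|D\phi(F(\w))-D\phi(F(\w'))|\,|DF(\w)|\\
&\quad+|D\phi(F(\w'))|\,|DF(\w)-DF(\w')|.
\end{align*}
Since $F$ is Lipschitz, $\phi\circ F$ is regular, with a constant independent of the row. By induction over the operations of the network, every $\ell(\cdot\,;z_i)$ is regular with a common constant. This is \eqref{eq:reg}. \qed

\end{document}
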